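\documentclass[12pt,oneside]{amsproc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\id}{id}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Hr}{\tilde{H}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{con}[thm]{Construction}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[One-shot sheaf cohomology]{One-shot sheaf cohomology: from the Roos complex to a minimal complex in one quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the one-shot theorem of Ayzenberg, Gebhart, Magai and Solomadin. The theorem says that the cohomology of all sheaves on a finite poset can be computed by a complex using each stalk once if and only if every strict down-set has the homology of a sphere. We obtain the complex as a single quotient of the Roos complex. The verification comes down to the fact that a block triangular matrix with invertible diagonal blocks is invertible, and it is the same over the integers and over a field. The same quotient proves that the authors' lower bound on stalk multiplicities is attained. It also gives the integral version of that result, which they left for later work.
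\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

Sheaf cohomology is defined by derived functors, but it is calculated from explicit cochain complexes, and their size matters. On a finite poset one may always use the complex of Roos~\cite{Roos}, which has a summand for every chain. On the poset of cells of a regular CW-complex there is a much smaller choice, the cellular complex, with one summand for every cell~\cite{Curry}. Ayzenberg, Gebhart, Magai and Solomadin~\cite{AGMS} determined which posets admit a complex of the second kind. Over a field, they also found how small a complex can be on an arbitrary finite poset.

The note has three goals, which determine its layout.
\begin{enumerate}
\item Sections~\ref{secIntuition} and~\ref{secReview} show the idea on an example and compare it with earlier work.
\item Sections~\ref{secRoos} and~\ref{secOneShot} contain the complete proof of the one-shot theorem. They can be read directly after subsection~\ref{subsecNotions}.
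\item Section~\ref{secMinimal} treats arbitrary finite posets, first over a field and then over $\Z$.
\end{enumerate}

\subsection{Basic notions}\label{subsecNotions}

Throughout, $S$ is a finite poset and $R$ is either $\Z$ or a field. Tensor products are taken over $R$. We write $S_{<s}=\{t\in S\mid t<s\}$, and similarly $S_{\le s}$ and $S_{\ge s}$. The geometric realization of the order complex of a poset $T$ is denoted by $|T|$. The empty space counts as the sphere of dimension $-1$; its reduced homology and cohomology are $R$, placed in degree $-1$.

A \textbf{sheaf} $D$ on $S$ is a functor from $S$ to $R$-modules, with stalks $D(s)$ and structure maps $D(s\le t)\colon D(s)\to D(t)$. This is equivalent to a sheaf on the Alexandrov space of $S$. The \textbf{cohomology} $H^*(S;D)$ is given by the right derived functors of the global sections functor $\Gamma(S;D)=\varprojlim D$.

The remaining notions come from~\cite{AGMS}. Let $\F$ be an additive functor from sheaves on $S$ to cochain complexes in nonnegative degrees. It is \textbf{concrete} if
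\[
\F(D)^k\cong\bigoplus_{s\in S}D(s)^{\oplus\mu_k(s,\F)}
\]
naturally in $D$, for some \textbf{multiplicities} $\mu_k(s,\F)$. A concrete functor is \textbf{one-shot} if $\sum_k\mu_k(s,\F)=1$ for every $s$. The functor $\F$ \textbf{honestly computes cohomology}, or is \textbf{honest}, if $H^*(\F(D))\cong H^*(S;D)$ naturally in $D$. In~\cite{AGMS} an honest functor also carries a natural augmentation $\Gamma(S;D)\to\F(D)^0$. The functors constructed below have one, and the necessary conditions are proved without assuming one.

Finally, $S$ is a \textbf{homology Morse cell poset} if for every $s\in S$ there is an integer $k_s\ge0$ such that $|S_{<s}|$ has the $R$-homology of a sphere of dimension $k_s-1$. No grading of $S$ is assumed.

\subsection{Contribution of the note}

We reprove the following results in their full generality.
\begin{enumerate}
\item The one-shot theorem \cite[Thm.~C.60]{AGMS}, for abelian groups and for vector spaces over any field. This is Theorem~\ref{thmOneShot}.
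\item The lower bound on multiplicities over a field, together with its sharpness \cite[Thms.~C.74, C.76]{AGMS}. This is Theorem~\ref{thmField}.
\end{enumerate}
Theorem~\ref{thmIntegral} extends the second item to abelian groups, allowing torsion in the homology of $|S_{<s}|$. That case is postponed in \cite[\S C.8]{AGMS}.

No result of~\cite{AGMS} is used. We rely on textbook facts only: the balancing of $\Ext$, the long exact sequence in cohomology, the universal coefficient theorem, and the structure of finitely generated modules over $R$. The classical theorem of Roos is proved as well.

\section{An intuitive picture}\label{secIntuition}

\begin{ex}\label{exEdge}
Let $S$ consist of an edge $e$ and its endpoints $u,v<e$. Put $f_u=D(u<e)$ and $f_v=D(v<e)$. The Roos complex is
\begin{gather*}
d\colon D(u)\oplus D(v)\oplus D(e)\to D(e)\oplus D(e),\\
d(x_u,x_v,x_e)=(x_e-f_ux_u,\ x_e-f_vx_v).
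\end{gather*}
It uses $D(e)$ three times. Let $A$ be the copy of $D(e)$ in degree $0$. Then $dA$ is the diagonal in degree $1$, and the subcomplex $A+dA$ is acyclic. The quotient by it is
\[
D(u)\oplus D(v)\to D(e),\qquad (x_u,x_v)\mapsto f_vx_v-f_ux_u,
\]
which is the cellular complex.
\end{ex}

In general, the copies of $D(s)$ in the Roos complex are indexed by the simplices of $|S_{<s}|$, including the empty one. A splitting of the cochains of $|S_{<s}|$ tells us which part to put into $A$. These choices are made independently for different $s$. The subcomplex $A+dA$ does mix different stalks, but only in the upward direction, and this triangularity is all that the proof needs.

\section{Review of earlier work}\label{secReview}

\subsection{The original proof}

The proof in \cite[\S C.7]{AGMS} builds incidence numbers cell by cell along a linear extension of $S$, maintaining three requirements on them. To make each step, one must know that the complex built so far computes the singular homology of every lower ideal. This comparison lemma rests on a double complex criterion for honesty, on the theorem of Roos, and on recovering a finitely generated group from its homomorphisms to injective groups. A second induction, in \cite[\S C.8]{AGMS}, produces the minimal complex.

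Of these ingredients we keep only the theorem of Roos. Our complex is a quotient of an honest complex by an acyclic subcomplex, so its differential, the identity $d^2=0$ and honesty are all inherited. For the necessity of the sphere condition we follow~\cite{AGMS} in testing on Dirac sheaves, but we read off their cohomology directly.

\subsection{Resolutions and cellular complexes}

Over a field, a minimal complex can also be extracted from the theory of minimal resolutions over incidence algebras. The relevant $\Ext$ groups were studied by Cibils~\cite{Cibils} and by Igusa and Zacharia~\cite{IZ}, and algorithms for minimal resolutions are given in~\cite{BMM,BD}. The projective form of this argument depends on projective covers, which need not exist over $\Z$. Everitt and Turner~\cite{ET} compute higher limits by a cellular complex, under the assumption that the poset is graded.

\subsection{Cancellation in filtered complexes}

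The principle that a filtered complex can be shrunk by splitting its diagonal blocks is well known. It underlies the construction of connection matrices by Robbin and Salamon~\cite{RS}, which proceeds by induction. Torras-Casas, Yim and Pennig~\cite{TYP} derive it from the homological perturbation lemma, and Tchernev~\cite{Tchernev} obtains it by iterating a flow until it stabilizes.

Closest to this note is a result of Musin \cite[Prop.~3.8]{Musin}. He groups the simplices of an order complex by their greatest vertex and cancels pairs one at a time, checking that each change of basis respects the order. His statement concerns constant coefficients in a field.

The device of dividing by $A+dA$ is also borrowed. It appears in Kozlov's algebraic Morse theory~\cite{Kozlov}, and in the passage from a Sullivan algebra to its minimal model \cite[\S14]{FHT}. What we add is the observation that one such quotient, taken naturally in the sheaf, proves the theorems of~\cite{AGMS} over both kinds of coefficient ring. It requires no successive cancellations, chain homotopies or perturbation identities.

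\section{The Roos complex}\label{secRoos}

\begin{defin}
For a sheaf $D$ on $S$ put $C^j(D)=\bigoplus_{s_0<\dots<s_j}D(s_j)$. The \emph{Roos complex} $C(D)$ is this graded module with the differential
\begin{equation}\label{eqRoos}
\begin{split}
(dx)(s_0,\dots,s_{j+1})={}&\sum_{i=0}^{j}(-1)^i\,x(s_0,\dots,\widehat{s_i},\dots,s_{j+1})\\
&+(-1)^{j+1}D(s_j<s_{j+1})\,x(s_0,\dots,s_j).
\end{split}
\end{equation}
Its cocycles of degree $0$ are exactly the global sections of $D$.
\end{defin}

We recall the standard proof of the following classical fact.

\begin{prop}[Roos]\label{propRoos}
The functor $C$ is honest.
\end{prop}

\begin{proof}
Let $P_s$ be the sheaf equal to $R$ on $S_{\ge s}$, with identity maps, and to $0$ elsewhere. Then $\Hom(P_s,D)=D(s)$ is exact in $D$, so $P_s$ is projective.

Let $Q_*$ be the complex of sheaves whose stalk at $t$ is the simplicial chain complex of $|S_{\le t}|$ over $R$, with inclusions as structure maps. A chain $s_0<\dots<s_j$ lies in $S_{\le t}$ exactly when $t\ge s_j$. Hence $Q_j=\bigoplus_{s_0<\dots<s_j}P_{s_j}$ and $\Hom(Q_*,D)=C(D)$. Every $|S_{\le t}|$ is a cone, so $Q_*$ is a projective resolution of the constant sheaf $\bar R$. Since $\Gamma(S;D)=\Hom(\bar R,D)$, we get natural isomorphisms
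\[
H^*(C(D))\cong\Ext^*(\bar R,D)\cong H^*(S;D).
\]
Here we used that $\Ext$ may be computed by resolving either argument \cite[\S2.7]{Weibel}.
\end{proof}

\begin{con}\label{conBlocks}
For $s\in S$ and $j\ge0$, let $K_s^j$ be the module of $R$-valued functions on the set of $j$-element chains in $S_{<s}$. The empty chain gives $K_s^0=R$. With the simplicial coboundary $\partial$, this is the augmented cochain complex of $|S_{<s}|$ shifted by one degree, so
\begin{equation}\label{eqLocal}
H^j(K_s)=\Hr^{j-1}(|S_{<s}|;R).
\end{equation}
A nonempty chain in $S$ consists of its greatest element $s$ and a chain in $S_{<s}$. Therefore, as a graded module,
\begin{equation}\label{eqBlocks}
C(D)=\bigoplus_{s\in S}K_s\otimes D(s).
\end{equation}
The sum in the first line of~\eqref{eqRoos} keeps the greatest element and equals $\partial\otimes\id$. The term in the second line goes from the block of $s_j$ to the block of $s_{j+1}>s_j$. Thus
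\begin{equation}\label{eqTriangular}
dx-(\partial\otimes\id)x\ \in\ \bigoplus_{t>s}K_t\otimes D(t)\qquad\text{for }x\in K_s\otimes D(s).
\end{equation}
\end{con}

\section{One-shot computations}\label{secOneShot}

\begin{thm}[One-shot theorem~\cite{AGMS}]\label{thmOneShot}
Let $R$ be $\Z$ or a field. For a finite poset $S$, the following are equivalent.
\begin{enumerate}
\item Sheaves of $R$-modules on $S$ admit an honest one-shot concrete functor.
\item $S$ is a homology Morse cell poset over $R$.
\end{enumerate}
\end{thm}

We prepare each implication in a form that will serve again in Section~\ref{secMinimal}. The first statement gives necessity.

\begin{prop}\label{propDirac}
Let $\delta_s$ be the Dirac sheaf, with stalk $R$ at $s$ and $0$ elsewhere. If $\F$ is concrete and honest, then $\F(\delta_s)^k$ is free of rank $\mu_k(s,\F)$, and $H^*(\F(\delta_s))\cong H^*(K_s)$.
\end{prop}

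\begin{proof}
The first claim is the definition of multiplicity. Both $\F$ and $C$ are honest, and $C(\delta_s)=K_s$ by~\eqref{eqBlocks} and~\eqref{eqTriangular}. This gives the second claim.
\end{proof}

For sufficiency we split each block $K_s$ separately.

\begin{defin}
A \emph{splitting} of $K_s$ is a pair of graded submodules $M_s,A_s\subseteq K_s$ such that the map
\[
\varphi_s\colon M_s^j\oplus A_s^j\oplus A_s^{j-1}\to K_s^j,\qquad (m,a,b)\mapsto m+a+\partial b,
\]
is bijective for every $j$. The modules $M_s^j$ and $A_s^j$ are free, as is every submodule of $K_s^j$.
\end{defin}

\begin{lem}\label{lemSplit}
If $H^*(K_s)$ is a free $R$-module, then $K_s$ has a splitting with $M_s^j\cong H^j(K_s)$ for all $j$.
\end{lem}

\begin{proof}
Let $B^j\subseteq Z^j\subseteq K_s^j$ be the coboundaries and the cocycles. Since $B^{j+1}$ is free, we can write $K_s^j=Z^j\oplus A_s^j$, where $\partial$ maps $A_s^j$ isomorphically onto $B^{j+1}$. Since $Z^j/B^j$ is free, we can write $Z^j=M_s^j\oplus B^j$.
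\end{proof}

\begin{con}\label{conQuotient}
Fix a splitting of every $K_s$. For a sheaf $D$, consider the direct summands
\[
M(D)=\bigoplus_{s\in S}M_s\otimes D(s),\qquad A(D)=\bigoplus_{s\in S}A_s\otimes D(s)
\]
of the graded module $C(D)$. As $d^2=0$, the sum $N(D)=A(D)+dA(D)$ is a subcomplex, and it is functorial in $D$. Define
\[
\F(D)=C(D)/N(D),
\]
with the augmentation $\Gamma(S;D)\subseteq C^0(D)\to\F(D)^0$.
\end{con}

\begin{lem}\label{lemQuotient}
This functor $\F$ is concrete and honest, and $\mu_k(s,\F)=\rk M_s^k$.
\end{lem}

\begin{proof}
For each $j$ consider the map
\[
\Phi\colon M(D)^j\oplus A(D)^j\oplus A(D)^{j-1}\to C^j(D),\qquad (m,a,b)\mapsto m+a+db.
\]
Both sides are finite direct sums over $s\in S$. By~\eqref{eqTriangular}, the map $\Phi$ is block triangular with respect to any linear extension of $S$, and its diagonal blocks are the isomorphisms $\varphi_s\otimes\id_{D(s)}$. Hence $\Phi$ is bijective.

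The last two summands map onto $N(D)^j$. So the natural map $M(D)\to\F(D)$ is an isomorphism of graded modules, and $\F$ is concrete with the stated multiplicities.

Suppose that $a+db\in N(D)$ is a cocycle, where $a,b\in A(D)$. Then $\Phi(0,0,a)=da=0$, so $a=0$, and the cocycle is the coboundary of $b\in N(D)$. Thus $N(D)$ is acyclic, and the natural projection $C(D)\to\F(D)$ is an isomorphism on cohomology. By Proposition~\ref{propRoos}, $\F$ is honest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmOneShot}]
For a finite simplicial complex, the universal coefficient theorem says that $\Hr^j$ is isomorphic to the sum of the free part of $\Hr_j$ and the torsion of $\Hr_{j-1}$; see \cite[\S3.1]{Hatcher}. By~\eqref{eqLocal}, condition (2) therefore means that each $H^*(K_s)$ is one copy of $R$ in a single degree.

$(1)\Rightarrow(2)$. If $\F$ is one-shot and honest, then the complex $\F(\delta_s)$ is one copy of $R$ in a single degree. By Proposition~\ref{propDirac}, so is $H^*(K_s)$.

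$(2)\Rightarrow(1)$. Lemma~\ref{lemSplit} gives splittings in which every $M_s$ has total rank $1$. The functor of Lemma~\ref{lemQuotient} is then one-shot and honest.
\end{proof}

The proof is complete. The next remark and example only describe the resulting complex.

\begin{rem}
Under the identification $\F(D)=M(D)$, the differential sends $m$ to the first component of $\Phi^{-1}(dm)$. Choose bases of all $M_s$, $A_s$ and $K_s$. Every matrix entry of $d$ and of $\Phi$ then has the form $c\cdot D(t\le s)$, with $c\in R$ independent of $D$. Back substitution shows the same for $\Phi^{-1}$. So on a homology Morse cell poset the differential has components $[s:t]\,D(t<s)$, for $t<s$ with $k_s=k_t+1$. The scalars $[s:t]$ serve as the incidence numbers of~\cite{AGMS}.
\end{rem}

\begin{ex}
Take the non-graded poset of \cite[Ex.~A.34]{AGMS}, generated by the relations $1,2<p<q$ and $3<q$. Write $[\sigma]$ for the indicator function of a chain $\sigma$. At the minimal elements take $M_s=K_s=R$, and put
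\[
A_p=\langle[\varnothing]\rangle,\quad M_p=\langle[2]\rangle,\qquad
A_q=\langle[\varnothing],[1],[2]\rangle,\quad M_q=\langle[3]\rangle.
\]
Lift $(x_1,x_2,x_3)\in\F(D)^0$ to $x\in C^0(D)$ by setting $x_p=D(1<p)x_1$ and $x_q=D(1<q)x_1$. Then $dx$ vanishes on the chains $1<p$ and $p<q$, and its components on $1<q$ and $2<q$ lie in $A(D)$. The two remaining components give the differential
\[
\begin{pmatrix}
D(1<p)&-D(2<p)&0\\
D(1<q)&0&-D(3<q)
\end{pmatrix}
\colon D(1)\oplus D(2)\oplus D(3)\to D(p)\oplus D(q).
\]
\end{ex}

\section{Minimal computations on arbitrary posets}\label{secMinimal}

Let $\beta_j(s)$ denote the rank of $\Hr_j(|S_{<s}|;R)$.

\begin{thm}[\cite{AGMS}]\label{thmField}
Let $R$ be a field and $S$ a finite poset. Every honest concrete functor satisfies $\mu_k(s,\F)\ge\beta_{k-1}(s)$ for all $s$ and $k$. There is an honest concrete functor for which all these inequalities are equalities.
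\end{thm}

\begin{proof}
By~\eqref{eqLocal}, the space $H^k(K_s)$ has dimension $\beta_{k-1}(s)$. By Proposition~\ref{propDirac}, it is a subquotient of a space of dimension $\mu_k(s,\F)$, which gives the bound. Every vector space is free, so Lemmas~\ref{lemSplit} and~\ref{lemQuotient} give a functor attaining it.
\end{proof}

Lemma~\ref{lemQuotient} does not ask $\partial$ to vanish on $M_s$, so it also applies in the presence of torsion. Let $R=\Z$. Denote by $\tau_j(s)$ the least number of generators of the torsion subgroup of $\Hr_j(|S_{<s}|;\Z)$, and put
\[
m_k(s)=\beta_{k-1}(s)+\tau_{k-1}(s)+\tau_{k-2}(s).
\]
This count is familiar from Pitcher's form of the Morse inequalities~\cite{Pitcher}.

\begin{thm}\label{thmIntegral}
Let $R=\Z$ and let $S$ be a finite poset. Every honest concrete functor with finite multiplicities satisfies $\mu_k(s,\F)\ge m_k(s)$ for all $s$ and $k$. There is an honest concrete functor for which all these inequalities are equalities.
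\end{thm}

\begin{proof}
Let $L$ be any cochain complex of finitely generated free abelian groups with $H^*(L)\cong H^*(K_s)$. Write $L^k=Z^k\oplus Y^k$, where $Z^k$ is the group of cocycles, and put each injection $Y^{k-1}\to Z^k$ into Smith normal form. This decomposes $L$ into one-term complexes $\Z$ and two-term complexes $\Z\xrightarrow{\,n\,}\Z$ with $n\ge1$. The numbers $n>1$ of the pieces ending in degree $k$ are the invariant factors of the torsion of $H^k(L)$.

By~\eqref{eqLocal} and universal coefficients, exactly $\beta_{k-1}(s)$ one-term pieces lie in degree $k$. Among the pieces with $n>1$, exactly $\tau_{k-2}(s)$ end in degree $k$ and exactly $\tau_{k-1}(s)$ start there. So the sum $M$ of the one-term pieces and the pieces with $n>1$ has rank $m_k(s)$ in degree $k$.

Taking $L=\F(\delta_s)$, as Proposition~\ref{propDirac} allows, gives the bound. Now take $L=K_s$. Let $M_s=M$, and let $A_s$ be the sum of the sources of the pieces with $n=1$. This is a splitting, and Lemma~\ref{lemQuotient} gives a functor attaining the bound.
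\end{proof}

\begin{rem}
The simplification concerns the proof and makes no claim about running time. The Roos complex can be exponentially large in the number of elements of $S$, whereas Algorithm~1 of~\cite{AGMS} never forms it. For actual calculations over a field, that algorithm keeps this advantage over Construction~\ref{conQuotient}.
\end{rem}

\end{document}
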